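# HOW SLIGHT CAN SYMMETRY BREAKING BE? A CONDITION-NUMBER LAW FOR TWO-LAYERED RELU NETWORKS ON FINITE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we determine how different the nodes of a two-layered ReLU network must initially be for gradient flow on $N$ Gaussian samples to pull them apart. Under the expected gradient, an arbitrarily small asymmetry suffices. On finite data there is a sharp threshold. Let $\beta$ be the condition number of the Hessian at a nondegenerate single-ReLU fit to the teacher. When the nodes start within $\epsilon$ of a generic point in its basin, they are trapped in a spurious local minimum if $\epsilon\ll N^{-\beta}$, and they separate, for almost every direction of perturbation, if $\epsilon\gg N^{-\beta}$. When they start at the symmetric saddle itself, the threshold is $N^{-(1+\beta)/2}$. These laws have no logarithmic corrections. They hold in every fixed dimension, at every fixed student width, and for any sum of non-collinear teacher ReLUs with such a fit. For $K$ orthonormal teacher nodes, $\beta\sim2\sqrt K/\pi$, and the threshold separates permanent symmetry from exact recovery of the teacher.

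## 1 INTRODUCTION

The hidden nodes of a network can learn different features only after the symmetry between them is broken. [Tian (2017)] analyzes this process for

$$g(x;W)=\sum_{j=1}^K\sigma(w_j\cdot x),\qquad \sigma(t)=\max(t,0),\tag{1}$$

with Gaussian inputs and an orthonormal teacher. Identical nodes converge to a saddle point, while an arbitrarily small perturbation of a certain form leads to the teacher.

That result concerns the expected gradient. On a finite sample, two nodes that are active on the same inputs receive exactly the same gradient, so their difference does not change. We therefore ask: *given $N$ samples, how small can the perturbation be?*

Sampling noise suggests the answer $N^{-1/2}$, and the width of an activation region suggests $N^{-1}$. We prove that the threshold is smaller than both, and that its exponent is set by a condition number. The reason is that a moving cluster of nodes is stretched slightly whenever it crosses the activation boundary of a sample. It crosses finitely many boundaries before it comes to rest, so it receives a finite total amplification, which we compute up to a constant factor.

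Previous works study symmetric saddles mainly through expected gradients or smooth activations [Saad & Solla (1995); Fukumizu & Amari (2000)]. [Safran et al. (2021)] give conditions under which splitting a ReLU node turns a population minimum into a saddle. [Li et al. (2026a)] analyze collapse and escape for two ReLU nodes under population gradient flow. For smooth losses, nondegenerate saddles survive sampling [Mei et al. (2018)] and are almost surely avoided [Lee et al. (2016)].

The empirical ReLU loss is known to behave differently. [Wu et al. (2025)] characterize which of its stationary points are local minima and study the duplication of nodes, so the existence of our traps is not new. [Boursier & Flammarion (2025)] give data on which aligned nodes never separate. The stretching at one boundary is the classical saltation effect [Aizerman & Gantmakher (1958)], which [Li et al. (2026b)] study for ReLU training along a fixed sequence of transverse crossings. In contrast, we need to control a diverging number of crossings, including nearly tangent ones. For this we adapt the use of maximal functions in [Crippa & De Lellis (2008)], averaging over one training sample instead of over the initial point.

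Sec. 2 sets up the problem. Sec. 3 treats general teachers and Sec. 4 orthonormal ones. Sec. 5 lists values of the exponents, and Sec. 7 contains the proofs.

## 2 PRELIMINARY

### 2.1 NOTATION

Fix $d\ge2$ and $K\ge2$. The teacher is a finite sum $y(x)=\sum_l\sigma(w_l^*\cdot x)$ whose nonzero weights do not all lie on one line through the origin. The inputs $x_1,\dots,x_N$ are independent $N(0,I_d)$, and $y_i=y(x_i)$. We write $|\cdot|$ for Euclidean norms, $\hat w=w/|w|$, and a bar for the average over nodes. The loss is

$$E_N(W)=\frac1{KN}\sum_i\big(y_i-g(x_i;W)\big)^2,\qquad E=\mathbb E[E_N].$$

A *trajectory* is an absolutely continuous solution of

$$\dot w_j=\frac2{KN}\sum_i\big(y_i-g(x_i;W)\big)\,s_i(w_j)\,x_i.\tag{2}$$

The gate $s_i(w)$ is $1$ if $x_i\cdot w>0$, is $0$ if $x_i\cdot w<0$, and may take any value in $[0,1]$ otherwise. Trajectories exist and satisfy $\dot E_N=-|\dot W|^2$. They need not be unique, and our theorems hold for all of them.

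### 2.2 PROPERTIES OF THE SYMMETRIC DYNAMICS

When all nodes equal $w$, their velocity is $F_N=f_N-h_N$, where

$$f_N(w)=\frac2{KN}\sum_iy_is_i(w)x_i,\qquad h_N(w)=\frac2N\sum_i\sigma(x_i\cdot w)x_i.$$

Its expectation is $F(w)=f(w)-w$, with $f=\mathbb E[f_N]$. The Jacobian of $f$ is

$$H(w)=\frac1{\pi K|w|}\sum_l|w_l^*|\sin\theta_l\,\big(I-\hat w\hat w^\top+\nu_l\nu_l^\top\big).\tag{3}$$

Here $\theta_l=\angle(w,w_l^*)$, and $\nu_l$ is the direction of the component of $w_l^*$ orthogonal to $w$.

Fix a nondegenerate local minimum $p\ne0$ of $w\mapsto E(w,\dots,w)$. Thus $\sigma(Kp\cdot x)$ is a locally best single-ReLU fit to the teacher. The Hessian there is proportional to $A=I-H(p)$. The matrix $H(p)$ is nonzero, positive semidefinite, and annihilates $p$. Put

$$\rho=\|H(p)\|\in(0,1),\qquad\lambda=1-\rho,\qquad\beta=1/\lambda.$$

Then **$\beta$ is the condition number of $A$**. Let $\Pi$ be the projection onto the top eigenspace of $H(p)$, and $\Pi_\perp$ the projection onto $p^\perp$.

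Let $\phi_\infty$ solve $\dot\phi_\infty=F(\phi_\infty)$ from $z\neq0$. We call $z$ *generic* if $e^{\lambda t}(\phi_\infty(t)-p)$ has a finite nonzero limit. Almost every point in the basin of $p$ is generic, since the others form its strong stable manifold.

**Lemma 2.1** *The linearization of the expected dynamics at $(w,\dots,w)$ is*

$$(\mathcal A(w)\delta)_j=H(w)\delta_j-\bar\delta.$$

*Hence $P=(p,\dots,p)$ is a strict saddle. The top eigenvalue of $\mathcal A(p)$ is $\rho$, with eigenspace $\mathcal T=\{\delta:\Pi\delta_j=\delta_j,\ \bar\delta=0\}$. For $z$ in the basin of $p$, let $\mathcal U(t,t')$ be the propagator of $\mathcal A(\phi_\infty(t))$. Then*

$$\mathcal M(z)=\lim_{t\to\infty}e^{-\rho t}\mathcal U(t,0)$$

*exists and has range $\mathcal T$. As $z\to p$, it tends to the orthogonal projection onto $\mathcal T$, which is $\mathcal M(p)$.*

## 3 GENERAL TEACHER CASE

Fix $U=(u_1,\dots,u_K)$ and initialize $w_j(0)=z+\epsilon u_j$, where $0<\epsilon=\epsilon_N\to0$. The point $z$ is fixed and is either generic or equal to $p$. Define

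$$\epsilon_c=\begin{cases}N^{-\beta}&\text{if $z$ is generic,}\\ N^{-(1+\beta)/2}&\text{if $z=p$.}\end{cases}\tag{4}$$

**Theorem 3.1** *With probability tending to one as $N\to\infty$, every trajectory behaves as follows.*

1. ***Trapping.*** *If $\epsilon/\epsilon_c\to0$, it converges to a local minimum of $E_N$ within $N^{-1/3}$ of $P$, at which all nodes have the same activation pattern. Its final loss is $E(P)+o(1)$.*
2. ***Symmetry breaking.*** *If $\epsilon/\epsilon_c\to\infty$ and $\mathcal M(z)U\ne0$, its loss falls below $E(P)-\kappa$ by time $\rho^{-1}\log(1/\epsilon)+O(1)$. Here $\kappa>0$ depends only on the teacher, $K$ and $p$.*

By Lemma 2.1, the condition in (2) holds for almost every $U$.

See the Appendix for the proof. The intuition is as follows. The cluster approaches an empirical minimizer that lies about $N^{-1/2}$ from $p$. Its distance from that point is of order

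$$\ell(t)=\ell_0e^{-\lambda t},\qquad \ell_0=1\text{ for generic }z,\quad\ell_0=N^{-1/2}\text{ for }z=p.$$

While $N\ell\gg1$, it crosses many boundaries per unit time. The crossings average to $H$, so its diameter grows like $\epsilon e^{\rho t}$ even when it is far below $1/N$. The crossings stop when $\ell\approx1/N$. The diameter is then about $\epsilon(N\ell_0)^{\beta-1}=\epsilon/(N\epsilon_c)$, so the cluster fits inside one activation region precisely when $\epsilon\ll\epsilon_c$.

## 4 ORTHONORMAL TEACHER CASE

Now let the teacher have $K$ orthonormal weights, with $d\ge K$. We use the following result [Tian (2017), Theorem 4.1 and Corollary 4.2]. The expected dynamics preserves the plane

$$w_j=\mathsf x\,w_j^*+\mathsf y\sum_{j'\ne j}w_{j'}^*,$$

and converges to $W^*$ from every point of $\Omega=\{0\le\mathsf y<\mathsf x\le1\}$.

The saddle in this plane has $p=\mathsf x_*\sum_lw_l^*$, where $\mathsf x_*=(\sqrt{K-1}+\pi-\theta)/(\pi K)$ and $\theta=\arccos K^{-1/2}$. The $\nu_l$ form a regular simplex, so $\sum_l\nu_l\nu_l^\top=\frac K{K-1}\Pi$. Eqn. 3 gives

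$$\rho=\frac K{K-1+\sqrt{K-1}\,(\pi-\theta)}<1,\qquad \beta=1+\frac K{\sqrt{K-1}\,(\pi-\theta)-1}.\tag{5}$$

**Theorem 4.1** *Let $w_j(0)=z+\epsilon w_j^*$ with $\epsilon\to0$, where $z=p$ or $z$ is a generic point in a sufficiently small fixed neighborhood of $p$. With probability tending to one, every trajectory is trapped as in Theorem 3.1 if $\epsilon/\epsilon_c\to0$, and converges exactly to $W^*$ if $\epsilon/\epsilon_c\to\infty$.*

For $z=p$ these initializations lie in $\Omega$, so the expected dynamics succeeds from all of them. In the range $\epsilon_c\ll\epsilon\ll1/N$, all nodes have identical gradients at initialization with high probability. Each node nevertheless finds the teacher node toward which it was perturbed.

## 5 NUMERICAL VALUES

The table evaluates Eqn. 5. We ran no simulations.

| $K$ | 2 | 3 | 5 | 10 | 100 | 1000 |
|---|---|---|---|---|---|---|
| generic start: $\beta$ | 2.47 | 2.43 | 2.63 | 3.14 | 7.40 | 21.14 |
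| saddle start: $(1+\beta)/2$ | 1.74 | 1.72 | 1.81 | 2.07 | 4.20 | 11.07 |

## 6 CONCLUSION AND FUTURE WORK

On finite data, symmetry breaking requires a minimum perturbation, whose exponent is determined by the conditioning of the single-ReLU fit. Our results fix $d$ and $K$ and concern continuous time. They do not cover growing dimension, positive step sizes, the window $\epsilon\asymp\epsilon_c$, or non-generic starting points other than $p$.

## 7 APPENDIX

### 7.1 THE EXPECTED DYNAMICS

**Proof of Lemma 2.1** By [Tian (2017), Lemma 3.1], with $\theta=\angle(u,v)$,

$$\Psi(u,v):=2\mathbb E[\sigma(v\cdot x)x;\ u\cdot x>0]=\tfrac1\pi\big[(\pi-\theta)v+|v|\sin\theta\,\hat u\big].$$

The expected velocity of node $j$ is $\frac1K\sum_l\Psi(w_j,w_l^*)-\frac1K\sum_{j'}\Psi(w_j,w_{j'})$. Let $v_\perp$ be the component of $v$ orthogonal to $u$. Differentiation gives, as in [Safran & Shamir (2018)],

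$$\partial_u\Psi=\frac{|v_\perp|(I-\hat u\hat u^\top)+v_\perp v_\perp^\top/|v_\perp|}{\pi|u|},\qquad \partial_v\Psi=2\mathbb E[xx^\top;\ u\cdot x>0,\ v\cdot x>0].$$

Both are locally Lipschitz for $u,v\ne0$. At $u=v$ they equal $0$ and $I$. This gives Eqn. 3 and the formula for $\mathcal A$.

The difference $\mathcal A(\phi_\infty(t))-\mathcal A(p)$ decays exponentially. Variation of constants shows that $\mathcal M(z)$ exists, maps into $\mathcal T$, and differs from the projection by $O(|z-p|)$ near $p$. It is therefore onto $\mathcal T$ near $p$. Finite-time propagators are invertible, so it is onto throughout the basin. ∎

**Lemma 7.1** *In the setting of Sec. 4, a fixed ball about $W^*$ is attracted to $W^*$ under the expected dynamics, and under Eqn. 2 with probability tending to one.*

**Proof** Let $\Delta=W-W^*$ and $|\Delta|\le r$. Then

$$\tfrac{d}{dt}|\Delta|^2=-\frac4{KN}\sum_i\big(g(x_i;W)-y_i\big)\sum_js_i(w_j)\,x_i\cdot\Delta_j.$$

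If $|x_i\cdot w_j^*|>r|x_i|$ for all $j$, both factors equal $\sum_js_i(w_j^*)x_i\cdot\Delta_j$. The expected square of this expression is positive definite in $\Delta$, as one sees by restricting to inputs that activate exactly one teacher node. The remaining samples change the right side by $O(r+o(1))|\Delta|^2$. Take $r$ small and apply the law of large numbers. The same computation holds in expectation. ∎

**Lemma 7.2** *There are $\gamma_1,\kappa,\kappa'>0$ with the following property. Let $Y\in\mathcal T$, $0<|Y|\le\gamma_1$ and $|W-P-Y|\le\kappa'|Y|$. The expected dynamics from $W$ has loss at most $E(P)-2\kappa$ at time $\rho^{-1}\log(\gamma_1/|Y|)$. In the setting of Sec. 4, it converges to $W^*$ if $Y$ is a positive multiple of $(w_j^*-\bar w^*)_j$.*

**Proof** Near $P$, the Jacobian is symmetric with top eigenvalue at most $\rho+C|W-P|$. For small $\gamma_1$, up to the stated time, Gronwall's inequality keeps the solutions from $W$ and $P+Y$ within $4|Y|e^{\rho t}$ of $P$, and within $2\kappa'|Y|e^{\rho t}$ of each other.

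By variation of constants, the second solution ends at $P+\gamma_1Y/|Y|+O(\gamma_1^2)$. The loss there is $E(P)-\rho\gamma_1^2/2+O(\gamma_1^3)$. In the special case, this endpoint lies in a compact subset of $\Omega$ independent of $Y$. The basin of $W^*$ is open by Lemma 7.1, so it contains a neighborhood of that subset. Fix $\gamma_1$ small and then $\kappa'$ small. ∎

### 7.2 REGULAR SAMPLES

Put $n_i=\hat x_i$, $a_i=2y_i|x_i|/(KN)$ and $b_i=|x_i|^2/N$, so that $a_i\le Cb_i$. Let $\mu_N,\mu_N',\mu_N''$ be the measures on the unit sphere that give $n_i$ mass $a_i$, $b_i$ and $N^{-1}1(1\le|x_i|\le2)$, respectively. Their expectations have bounded densities, and $f_N(w)=\sum_ia_is_i(w)n_i$.

Write $S(w,r)=\{n:|n\cdot w|\le r\}$ and $q(r)=(Nr)^{-1/3}$, and let $\mathbb B(c,r)$ be a closed ball. A *polytope* is the intersection of the sphere with at most ten open or closed affine half-spaces.

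Given $\Lambda$, a sample is *regular with center $c$* if the following hold.

- **(R1)** For every polytope $Q$, the matrix $N^{-1}\sum_{n_i\in Q}x_ix_i^\top$ is within $N^{-1/3}$ of its expectation.
- **(R2)** $\Lambda^{-1}N^{-1/2}\le|\Pi(c-p)|\le|c-p|\le\Lambda N^{-1/2}$, and $|F_N(c)|\le\Lambda/N$.
- **(R3)** For every $r\ge\Lambda/N$ and polytope $Q\subset S(c,r)$, each of $\mu_N(Q),\mu_N'(Q),\mu_N''(Q)$ is within $rq(r)$ of its expectation.

When a single value of $F_N$ is needed, we set boundary gates to zero. The trapping argument uses one more property, with parameters $R,J$ and $\omega\in(0,1]$.

- **(R4)** The set $\mathcal J=\{i:n_i\in S(c,R/N)\}$ has at most $J$ elements. For all $i\in\mathcal J$ and $e\in\{-1,0,1\}^{\mathcal J}$,
$$\Big|n_i\cdot\Big(c+F_N(c)+\sum_{i'\in\mathcal J}e_{i'}a_{i'}n_{i'}\Big)\Big|\ge\omega/N.$$

**Lemma 7.3** *For every $\iota>0$ there is $\Lambda$ such that, for every $R$, there are $J,\omega$ for which some $c$ satisfies (R1)–(R4) with probability at least $1-\iota$, for all large $N$.*

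**Proof** Polytopes form a VC class. For a fixed function $G$, we therefore have [van der Vaart & Wellner (1996), Theorems 2.6.7 and 2.14.1]

$$\mathbb E\sup_Q\Big|\frac1N\sum_iG(x_i)1_Q(n_i)-\mathbb E[G(x)1_Q(\hat x)]\Big|\le\frac{C\|G\|_{L^2}}{\sqrt N}.\tag{6}$$

With probability tending to one, this gives (R1), and (R3) for $r$ above any fixed $r_1>0$.

*A candidate center.* By Eqn. 6, for a large constant $L$, with probability at least $1-\iota/2$, the field $F_N$ points strictly inward on the boundary of $\mathbb B(p,LN^{-1/2})$. Then $E_N(w,\dots,w)$ has an interior minimizer. This function is a $C^1$ function minus a convex function, so $F_N$ vanishes there.

Consider the $O(L^dN^{d/2})$ points of the lattice $p+(Nd)^{-1}\mathbb Z^d$ in $\mathbb B(p,2LN^{-1/2})$. Under (R1), $h_N$ is 2-Lipschitz, so the lattice point nearest to the minimizer satisfies

$$N|F_N(c)|\le Z_c:=2+N\mu_N(S(c,1/N)).\tag{7}$$

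For deterministic $c$, every moment of $Z_c$ is uniformly bounded, because each of its $N$ independent summands has moments $O(1/N)$.

*A density bound.* Some teacher kink meets the half-space $p\cdot x>0$. Hence that half-space contains a small ball on which $y(x)=v\cdot x$ is linear and differs from $Kp\cdot x$. On this ball, a summand of $NF_N(c)$ equals $\frac2K((v-Kc)\cdot x)x$, which is a local diffeomorphism of $x$.

We can thus write the Gaussian law as a mixture with a component of fixed positive weight, supported in this ball, under which the summand is uniform on a fixed cube. Choose $r_1$ so that directions from this ball avoid $S(c,r_1)$. Condition on the mixture labels and on all samples from the other component. Except with probability $e^{-N/C}$, there remain at least $N/C$ uniform summands. Then $NF_N(c)$ has conditional density at most $CN^{-d/2}$.

For any event $\mathcal E_c$ determined by the samples with directions in $S(c,r_1)$, Cauchy–Schwarz gives

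$$\mathbb P(\mathcal E_c\text{ and Eqn. 7})\le CN^{-d/2}\,\mathbb P(\mathcal E_c)^{1/2}+e^{-N/C}.\tag{8}$$

*Summing over the lattice.* By Eqn. 6 and Markov's inequality at dyadic radii, (R3) fails at a fixed $c$ with probability $O(\Lambda^{-1/6})$. The events $Z_c>\Lambda$ and $|\mathcal J|>J$ have probabilities $O(1/\Lambda)$ and $O(R/J)$. Only a fraction $O(1/\Lambda)$ of the lattice points violate the lower bound in (R2). Summing Eqn. 8 makes all these failures as unlikely as desired, by choosing $\Lambda$ and then $J$.

A remaining failure of (R4) puts $NF_N(c)$ in a conditionally fixed set of volume at most $CJ3^J\Lambda^{d-1}\omega$. Use the density bound, sum again, and take $\omega$ small. ∎

### 7.3 THE REFERENCE TRAJECTORY

From now on, constants $C$ may depend on the teacher, $K,p,z,U$ and $\Lambda$. We next choose a large constant $M$, on which $C$ does not depend, and put $\eta=M^{-1/32}$. Finally $N\to\infty$. All estimates are uniform over regular samples.

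By (R1), the loss and the right side of Eqn. 2 are within $O(N^{-1/3})$ of their expectations on compact sets with nonzero nodes. Trajectories therefore follow the expected dynamics on bounded time intervals. Also, $h_N-\mathrm{id}$ is $2N^{-1/3}$-Lipschitz.

Gates at two nonzero points $w,w'\in\mathbb B(c,r)$ can differ only on $S(c,r)$. Writing the coordinates of $n$ as integrals of half-space indicators, (R3) gives, for $r\ge\Lambda/N$,

$$f_N(w)-f_N(w')=f(w)-f(w')+O(rq(r)).\tag{9}$$

Together with (R2), this gives, for bounded $\xi$,

$$F_N(c+\xi)=-A\xi+O\big(|\xi|^2+N^{-1/3}|\xi|^{2/3}+1/N\big).\tag{10}$$

In particular,

$$\xi\cdot F_N(c+\xi)\le-\tfrac\lambda2|\xi|^2\qquad\text{for }C/N\le|\xi|\le1/C.\tag{11}$$

Suppose $w_j=w+\delta_j$, where $|\delta_j|\le D$ is small and $w$ is bounded away from zero. Then

$$\dot w_j-F_N(w)=f_N(w_j)-f_N(w)-\bar\delta+O\big(D(D+N^{-1/3})\big).\tag{12}$$

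Indeed, the student term in Eqn. 2 differs from $\frac1K\sum_{j'}h_N(w_{j'})$ only through samples with $x_i\cdot w_j\le0<x_i\cdot w_{j'}$. Each contributes $O(b_iD)$, and their $b_i$ sum to $O(D+N^{-1/3})$.

Choose a solution $\phi$ of $\dot\phi=F_N(\phi)$ from $z$, measurably in the sample. Define deterministic *windows* $I_k=[t_k,t_{k+1}]$ by

$$t_0=0,\qquad\ell_k=\ell(t_k),\qquad\alpha_k=(N\ell_k)^{-1/15},\qquad t_{k+1}-t_k=\tau_k=\alpha_k^2.$$

Stop at the first endpoint $T$ with $N\ell(T)\le M$. Then $N\ell(T)\ge M/2$, $q(\ell_k)=\alpha_k^5$, and

$$\sum_k\alpha_k\tau_k\log(1/\alpha_k)\le C\eta^2.\tag{13}$$

**Lemma 7.4** *Let $\xi=\phi-c$.*

1. *For all $t$, $|\xi|\le C(\ell+1/N)$ and $1/C\le|\phi|\le C$. Moreover, $\int_0^{\log^2N}|\phi-\phi_\infty|\,dt=o(1)$.*
2. *For $t\le T$, the component of $F_N(\phi)$ orthogonal to $\phi$ has length at least $\ell/C$.*
3. *There is $\xi_*\in p^\perp$ with $1/C\le|\xi_*|\le C$ such that $|\xi/\ell-\xi_*|\le\eta$ on $[T/2,T]$.*

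**Proof** After a bounded time, $|\xi|\le1/C$. By Eqn. 11, $\log|\xi|$ then decreases at rate at least $\lambda/2$ until $|\xi|=C/N$, and $|\xi|$ never exceeds that level again. The relative error $O(|\xi|+q(|\xi|))$ in Eqn. 10 thus has bounded integral during the descent. This proves the pointwise bounds in (1). The integral bound follows from convergence on bounded intervals and from $|\phi-\phi_\infty|\le C(e^{-\lambda t}+N^{-1/2})$.

On $[0,T]$ we now have

$$\tfrac d{dt}(\xi/\ell)=-(A-\lambda I)(\xi/\ell)+O(\ell+q(\ell)).$$

So $\Pi\xi/\ell$ varies by $O(\ell(t')+M^{-1/3})$ on $[t',T]$. The remaining component is $O(M^{-1/3})+o(1)$ on $[T/2,T]$. Take $t'=0$ and use (R2) if $z=p$. Take $t'$ to be a large constant if $z$ is generic. In both cases $|\Pi\xi|\ge\ell/C$ on $[t',T]$. This gives (3), and by Eqn. 10 it gives (2) on $[t',T]$.

For generic $z$, $F(\phi_\infty)$ is never parallel to $\phi_\infty$. Otherwise $\phi_\infty$ would stay on a ray and converge at rate $e^{-t}$. Compactness gives (2) on $[0,t']$. ∎

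### 7.4 AVERAGING THE CROSSINGS

Put $\phi_k=\phi(t_k)$ and $v_k=F_N(\phi_k)$. By Eqn. 9, on $I_k$,

$$\dot\phi=v_k+O(\ell_k\tau_k),\qquad |v_k|\le C\ell_k.\tag{14}$$

Sample $i$ *grazes* in window $k$ if both $|n_i\cdot\phi_k|$ and $|n_i\cdot v_k|$ are at most $\alpha_k\ell_k$. For a cutoff $D_0\in[0,1/N]$, define

$$m_{ik}(t)=\sup_{D>0,\ D\ge D_0}\frac{\operatorname{Leb}\{t'\in I_k:\ t'\le t,\ |n_i\cdot\phi(t')|\le D\}}D,$$

$$G_k(t)=\sum_{i\text{ grazes in window }k}b_im_{ik}(t),\qquad\Gamma(t)=\sum_kG_k(t).$$

For a sample that does not graze, Eqn. 14 gives $m_{ik}\le C/(\alpha_k\ell_k)$.

**Lemma 7.5** *Let $|\delta|\le D$ on $[t_k,t]\subset I_k$, where $D_0\le D\le1/C$. Put $\mathcal R=f_N(\phi+\delta)-f_N(\phi)-H(\phi)\delta$, with any gates. Then*

$$\int_{t_k}^t|\mathcal R|\le CD(\tau_k+G_k(t)).$$

*If $t=t_{k+1}$ and $\operatorname{osc}=\sup_{I_k}|\delta-\delta(t_k)|$, then also*

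$$\Big|\int_{I_k}\mathcal R\Big|\le CD\big(\alpha_k\tau_k+G_k(t)+\tau_kD\big)+C\tau_k\operatorname{osc}.$$

**Proof** Drop the index from $\alpha,\tau,\ell,v$. If $D\ge\ell\tau^2$, Eqn. 9 with $r=C\max(\ell,D)$ gives $|\mathcal R|\le CD(\alpha+D)$, which suffices.

Let $D<\ell\tau^2$. The gates at $\phi$ and $\phi+\delta$ differ only when $|n_i\cdot\phi|\le D$. Grazing samples thus contribute at most $CDG_k(t)$.

Every other contributing sample has $|n\cdot v|>\alpha\ell$. For it, $n\cdot\phi$ is monotone with speed $|n\cdot v|(1+O(\alpha))$, and the gates differ for a time at most $CD/|n\cdot v|$. Its direction lies in $\mathcal C\cup\mathcal D$, where

$$\mathcal C=\{n:|n\cdot v|>\alpha\ell,\ n^\perp\text{ meets }[\phi_k,\phi_k+\tau v]\},$$

$$\mathcal D=S(\phi_k,C\ell\tau^2)\cup S(\phi_k+\tau v,C\ell\tau^2).$$

By (R3), $\mu_N(\mathcal D)\le C\ell\tau^2$. The non-grazing samples in $\mathcal D$ therefore contribute $O(D\alpha\tau)$.

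We claim that

$$\int_{\mathcal C}\frac{nn^\top}{|n\cdot v|}\,d\mu_N=\tau H(\phi_k)+O(\alpha\tau).\tag{15}$$

The matrix $|w|H(w)$ is the integral of $nn^\top$ over the great sphere in $w^\perp$, against the density of $\mathbb E\mu_N$. By the coarea formula, the integral in Eqn. 15 against $\mathbb E\mu_N$ equals $\int_0^\tau H(\phi_k+t'v)\,dt'$ with the band $|n\cdot v|\le\alpha\ell$ removed from each great sphere. That band has measure $O(\alpha)$ by Lemma 7.4(2).

After splitting by signs, each entry of the integrand is a product of three monotone functions of linear forms. It is therefore a mixture of polytope indicators with total weight $O(1/(\alpha\ell))$. By (R3), passing to $\mu_N$ costs $O(\alpha^4)$. This proves Eqn. 15, and its trace gives the first assertion.

For $n\in\mathcal C\setminus\mathcal D$, change variables from time to $n\cdot\phi$. The integral over $I_k$ of the difference between the gates is

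$$\frac{n\cdot\delta(t_k)+O(\alpha D+\operatorname{osc})}{|n\cdot v|}.$$

Multiply by $n$, integrate against $\mu_N$, and use Eqn. 15. ∎

Let $\mathcal V(t,t')$ be the propagator of $H(\phi_\infty)-I$. Exponential convergence of $\phi_\infty$ gives $\|\mathcal V(t,t')\|\le Ce^{-\lambda(t-t')}$ and $\|\mathcal U(t,t')\|\le Ce^{\rho(t-t')}$.

**Lemma 7.6 (Linear response)**

1. *Let $t\le T$ and $\Gamma(t)\le\eta$. Suppose $\dot\psi=F_N(\psi)+\varphi$ with $\psi(0)=z$, and $|\psi-\phi|\le D$ on $[0,t]$, where $D_0\le D\le1/C$. If $\int_{I_k\cap[0,t]}|\varphi|\le CD(\tau_k+G_k(t))$ for all $k$, then*
$$\psi(t)-\phi(t)=\int_0^t\mathcal V(t,t')\varphi(t')\,dt'+O\big(D(\eta+D)\big).$$
2. *Let $D_0=0$ and $\Gamma(T)\le\eta$. For any trajectory from $(z+\epsilon u_j)_j$, put $\delta_j=w_j-\phi$. While $\epsilon e^{\rho t}\le1/C$,*
$$|\delta(t)-\epsilon\,\mathcal U(t,0)U|\le C\epsilon e^{\rho t}\big(\eta+\epsilon e^{\rho t}\big),$$
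*provided that $t\le T$ or $\epsilon/\epsilon_c\to\infty$.*

**Proof** In (1), the difference $\delta=\psi-\phi$ solves

$$\dot\delta=(H(\phi_\infty)-I)\delta+\varphi+\mathcal R+O\big(D(|\phi-\phi_\infty|+N^{-1/3})\big).$$

The last term has integral $o(D)$. The first bound of Lemma 7.5 gives $\operatorname{osc}\le CD(\tau_k+G_k)$.

Apply variation of constants, freezing $\mathcal V$ on each complete window. By the two bounds of Lemma 7.5, the contribution of $\mathcal R$ from window $k$ is at most

$$Ce^{-\lambda(t-t_k)}D(\alpha_k\tau_k+G_k+\tau_kD).$$

The last, incomplete window contributes $O(D\eta)$. Summing proves (1).

For (2), suppose $|\delta|\le D(t'):=C_1\epsilon e^{\rho t'}$ up to time $t$. Use Eqn. 12 and repeat the argument with $\mathcal U$. Its growth matches that of $D$, so the total error is at most $CD(t)(\eta+D(t))$.

If $t>T$, then $ND(T)\to\infty$. After time $T$, all nodes and $\phi$ lie in $\mathbb B(c,2D)$, and Eqn. 9 gives $|\mathcal R|\le CD(q(D)+D)$. Since $\int_T^\infty q(D)=o(1)$, the same error bound holds.

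Choose $C_1$ so that $|\epsilon\,\mathcal U(t,0)U|\le D(t)/2$. By continuity, the assumed bound on $\delta$ is never reached. ∎

The same continuity argument in (1) shows that a forcing with $\sup|\varphi|=o(1)$ gives

$$|\psi-\phi|\le C\max(\sup|\varphi|,D_0).\tag{16}$$

### 7.5 GRAZING IS NEGLIGIBLE

**Lemma 7.7** *With $D_0=0$, the probability that the sample is regular and $\Gamma(T)>\eta$ is at most $C\eta$.*

**Proof** By monotone convergence, it suffices to prove this uniformly in $D_0>0$. Then $\Gamma$ is continuous. Let $T'$ be the smaller of $T$ and the first time at which $\Gamma=\eta$. Set $T'=0$ for irregular samples. Let $X_{ik}=b_im_{ik}(T')$ if $i$ grazes in window $k$, and $X_{ik}=0$ otherwise. We will show that

$$\mathbb E[X_{ik}]\le CN^{-1}\alpha_k\tau_k\log(1/\alpha_k).\tag{17}$$

Eqn. 13 then gives $\mathbb E[\Gamma(T')]\le C\eta^2$, and Markov's inequality finishes the proof.

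Fix $i$, $k$ and all other samples, and write $\alpha,\tau,\ell$ for the parameters of window $k$. Let $\mathcal X$ be the set of values of $x_i$ for which $X_{ik}>0$. For these values, (R3) applied to the polytope $\{n_i\}$ gives $b_i\le C\ell\alpha^5$.

**Step 1: locating the sample.** Fix $x^\circ\in\mathcal X$. Replacing it by any $x\in\mathcal X$ is a forcing of size $O(\ell\alpha^5)$. By Eqns. 16 and 9, this changes $\phi_k$ and $v_k$ by $O(\ell\alpha^5)$. Thus $|\hat x\cdot\phi_k^\circ|$ and $|\hat x\cdot v_k^\circ|$ are at most $2\alpha\ell$.

Let $e=\hat\phi_k^\circ$, and write $x=x'+\chi|x'|e$ with $x'\perp e$. Then $|\chi|\le C\alpha\ell$. By Lemma 7.4(2), the direction of $x'$ lies in a fixed set of probability $O(\alpha)$.

**Step 2: moving its boundary.** Fix $x'$, and take two values $\chi,\chi'$ that give points of $\mathcal X$. Let $D=\max(|\chi-\chi'|,D_0)$, which is $O(\eta)$. Regard $\phi^{\chi'}$ as a forced solution for the sample with parameter $\chi$. As long as the two paths are within $D$ of each other,

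$$|\varphi|\le Cb_iD+Cb_i1\big(|n_i\cdot\phi^\chi|\le CD\big).$$

Over a window $k'\le k$, up to the stopping time, this has integral at most

$$Cb_iD(\tau_{k'}+m_{ik'})\le CD(\alpha_{k'}\tau_{k'}+G_{k'}).$$

Here we used $b_i\le C\ell_{k'}\alpha_{k'}^5$ and the bound on $m_{ik'}$ for non-grazing samples. Lemma 7.6(1) and continuity give

$$|\phi^\chi-\phi^{\chi'}|\le C\eta D\tag{18}$$

up to the earliest of $t_{k+1}$ and the two stopping times. So the path moves much less than the boundary does.

**Step 3: covering.** Fix $u>0$. For each $\chi$ in $\mathcal X$ with $m_{ik}(T')>u$, there are $D_\chi\ge D_0$ and a set of times $J_\chi\subset I_k\cap[0,T']$, of length greater than $uD_\chi$, on which

$$|(\hat x'+\chi e)\cdot\phi^\chi|\le2D_\chi.$$

If $J_\chi$ meets $J_{\chi'}$, subtract the two expressions at a common time. Since $e\cdot\phi^\chi\ge1/C$, Eqn. 18 gives $|\chi-\chi'|\le C_2(D_\chi+D_{\chi'})$.

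Disjoint intervals $[\chi-C_2D_\chi,\chi+C_2D_\chi]$ therefore have disjoint time sets. By the Vitali covering lemma, these values of $\chi$ have total measure at most $C\tau/u$.

Put $b'=|x'|^2/N$, which is comparable to $b_i$. Since $X_{ik}\le1$,

$$\int X_{ik}\,d\chi\le C\int_0^1\min(\alpha\ell,\ b'\tau/u)\,du\le Cb'\tau\big(1+\log_+(\alpha^{-16}|x'|^{-2})\big).$$

Given $x'$, the density of $\chi$ is at most $|x'|$. Integrating over the length of $x'$, and over the directions allowed by Step 1, proves Eqn. 17. ∎

### 7.6 THE LAST ACTIVATION REGIONS

Fix $R=C_3M$ so that $N|\phi(T)-c|\le R/2$. We first show that almost every arrival point traps a small cluster. We then show that the data make the arrival point sufficiently random.

**Lemma 7.8** *Fix $J,\omega$ and a sequence $\varsigma_N\to0$. Each sample satisfying (R1)–(R4) has an exceptional set $\mathcal B\subset p^\perp$, whose $(d-1)$-dimensional outer measure is uniformly $o(1)$, with the following property. Suppose all nodes start within $\varsigma_N/N$ of a point $w\in\mathbb B(c,(R-2)/N)$ with $N\Pi_\perp(w-c)\notin\mathcal B$. Then they stay in the interior of $\mathbb B(c,R/N)$ and converge to a local minimum at which they have a common activation pattern.*

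**Proof** Let $\mathcal B$ consist of the projections of the starting points for which the conclusion fails. Take any sequence of such samples with $N\to\infty$, and put $\zeta_j=N(w_j-c)$. Pass to a subsequence on which $|\mathcal J|$ is constant and the rescaled boundaries, the weights $Na_i$ and $NF_N(c)$ converge.

By Eqn. 12 and Arzelà–Ascoli, trajectories in $\mathbb B(0,R)$ have subsequential limits. Taking weak limits of the gates shows that these solve

$$\dot\zeta_j=B(\zeta_j)-\bar\zeta.\tag{19}$$

Here $B$ is the subgradient of a convex piecewise linear function on $\mathbb R^d$. It is constant on the regions cut out by finitely many hyperplanes, all parallel to $p$. By (R4), each of these constant values is at distance at least $\omega$ from every hyperplane.

*Almost every start is good.* Call a point *good* if it is on no hyperplane and no solution of $\dot\zeta=B(\zeta)-\zeta$ from it meets the intersection of two distinct hyperplanes. Monotonicity of $B$ gives

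$$|\zeta(t)-\zeta'(t)|\ge e^{-t}|\zeta(0)-\zeta'(0)|.$$

The initial point is thus a locally Lipschitz function of $(\zeta(t),t)$. The pairs with $\zeta(t)$ in such an intersection form a set of dimension at most $d-1$. So almost every point is good. Goodness is invariant under translation along $p$, so almost every point of $p^\perp$ is good as well.

*From a good point the nodes stay together.* Inside a region they have equal velocities. They reach a hyperplane with normal speed at least $\omega$, and the jump in $B$ can only increase that speed. They therefore all cross immediately. Crossings cannot accumulate, because near a point on a single hyperplane they all have the same direction. Hence Eqn. 19 has a unique solution from a good diagonal point, and it stays on the diagonal.

If this solution starts in $\mathbb B(0,R-2)$, it stays there, being a limit of symmetric solutions that obey Eqn. 11. It is a bounded gradient flow, so $\int|\dot\zeta|^2<\infty$. At some time it is therefore inside a region and within $\omega/4$ of the value $B_*$ of $B$ on that region.

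*Trapping at finite $N$.* Suppose the rescaled initial nodes converge to a good point. For large $N$, at the time just found, they are within $\omega/3$ of $B_*$ and within $o(1)$ of each other. No sample boundary meets $\mathbb B(B_*,0.9\omega)$. Inside this ball the differences between nodes are constant, and

$$\dot{\bar\zeta}=-\Sigma(\bar\zeta-B_N),\qquad \Sigma=I+o(1),\quad B_N=B_*+o(1).$$

So the nodes never leave the ball, and they converge. Near their limit, $E_N$ is a convex quadratic with zero gradient at that point. The limit is thus a local minimum.

It follows that $\mathcal B$ eventually avoids every compact set of good points in $p^\perp$. Since $\mathcal B$ is bounded, its outer measure tends to zero. The sequence of samples was arbitrary, which gives uniformity. ∎

**Lemma 7.9** *Every regular sample with $\Gamma(T)\le\eta$, for $D_0=0$, contains a steering tuple. This is a tuple of $d-1$ samples with $1\le|x_i|\le2$ and $-CM/N\le n_i\cdot c<-R/N$ that has the following property. Change their squared norms by $\Delta\in\mathbb R^{d-1}$, keeping each in $[1,4]$. Then every symmetric solution $\psi$ from $z$ for the new sample satisfies*

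$$|\Delta|/C\le N|\Pi_\perp(\psi(T)-\phi(T))|\le N|\psi(T)-\phi(T)|\le C|\Delta|.\tag{20}$$

**Proof** The equation $f(p)=p$ gives $\sum_l(\pi-\theta_l)\Pi_\perp w_l^*=0$. Hence $y$ is positive on $p^\perp$ outside a proper subspace. Choose a basis of unit vectors $e_1,\dots,e_{d-1}$ of $p^\perp$ with $y(e_j)\ge1/C$ and $e_j\cdot\xi_*\ge1/C$. By compactness, these bounds and the conditioning of the basis can be made uniform in $\xi_*$.

Let $T_1=T-C_4$ for a large constant $C_4$, and then choose a small constant $\varrho$. The polytope

$$\{n:\ \|n-e_j\|_\infty\le\varrho,\quad |n\cdot(c+\ell(T_1)\xi_*)|\le\varrho\,\ell(T_1)\}$$

has spherical measure at least $\ell(T_1)/C_\varrho$. For large $M$, (R3) shows that it contains the direction of a sample with norm in $[1,2]$. Choose one such sample for each $j$.

The bounds on $n_i\cdot c$ hold when $C_4$ is large. By Lemma 7.4(3), these samples are active along $\phi$ on $[T/2,T_1-C\varrho]$ and inactive on $[T_1+C\varrho,T]$.

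Changing their norms is a forcing of size $O(|\Delta|/N)$, so Eqn. 16 gives the upper bound in Eqn. 20. It also shows that $\psi$ has the same activation intervals, after increasing $C$. While active after time $T/2$, the $j$-th sample contributes the forcing $\frac{2\Delta_j}{KN}(y(e_j)e_j+O(\varrho))$. Times before $T/2$ are negligible because $\mathcal V$ decays. Lemma 7.6(1) gives

$$N(\psi(T)-\phi(T))=\frac2Ke^{-C_4A}A^{-1}\sum_j\Delta_jy(e_j)e_j+O\big((\varrho+\eta)|\Delta|\big).$$

The main term lies in $p^\perp$ and has length at least $|\Delta|/C$. Take $\varrho$ small and then $M$ large. ∎

### 7.7 PROOFS OF THE THEOREMS

Fix $\iota>0$. Choose $\Lambda$, then $M$, then $J$ and $\omega$. By Lemmas 7.3 and 7.7, the event $\mathcal G$ that (R1)–(R4) hold and $\Gamma(T)\le\eta$, with $D_0=0$, has probability at least $1-2\iota$ for large $N$.

**Proof of Theorem 3.1(1)** On $\mathcal G$, Lemma 7.6(2) gives

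$$N|\delta(T)|\le CN\epsilon e^{\rho T}\le C\epsilon/\epsilon_c=:\varsigma_N\to0.$$

Let $\mathcal F$ be the event that $\mathcal G$ holds, the first $d-1$ samples form a steering tuple, and some trajectory is not trapped. By Lemma 7.9 and exchangeability, the probability of failure within $\mathcal G$ is at most $N^{d-1}\mathbb P(\mathcal F)$.

Fix the other samples. Two completions in $\mathcal F$ have fields that differ by $O(1/N)$ near $p$. By (R2) and Eqn. 11, their centers differ by $O(1/N)$. The directions of the tuple must therefore lie in a fixed slab of width $O(M/N)$. This has probability $O((M/N)^{d-1})$.

Now fix these directions too. Let $\mathcal Q\subset[1,4]^{d-1}$ be the set of squared norms for which $\mathcal F$ holds. If it is nonempty, choose one element, with center $c$ and exceptional set $\mathcal B$.

The tuple is inactive throughout $\mathbb B(c,R/N)$. All elements of $\mathcal Q$ therefore give the same dynamics there, and losses that differ by constants. By Eqn. 20, they all have $N|\phi(T)-c|\le R-2$. Since they all fail, Lemma 7.8 puts $N\Pi_\perp(\phi(T)-c)$ in $\mathcal B$ for each of them.

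By Eqn. 20, this map from $\mathcal Q$ into $\mathcal B$ has a Lipschitz inverse. So $\mathcal Q$ has measure $o(1)$, uniformly. The squared norms are independent of the directions and have bounded density. Hence $\mathbb P(\mathcal F)=o(N^{1-d})$.

The total probability of failure is at most $2\iota+o(1)$, and $\iota$ was arbitrary. The location and loss of the limit follow from (R2) and (R1). ∎

**Proof of Theorem 3.1(2)** For a small constant $\gamma$, define $t_*$ by $\epsilon e^{\rho t_*}=\gamma$. Then $t_*\to\infty$ and $t_*=O(\log N)$. On $\mathcal G$, Lemmas 2.1, 7.4 and 7.6 give

$$W(t_*)=P+\gamma\mathcal M(z)U+O\big(\gamma(\eta+\gamma)\big)+o(1).$$

For small $\gamma$ and large $M$, this point satisfies the hypothesis of Lemma 7.2 with $Y=\gamma\mathcal M(z)U$. The trajectory follows the expected dynamics for the bounded time in that lemma. Its loss is therefore below $E(P)-\kappa$ at time

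$$\rho^{-1}\log\frac{\gamma_1}{\epsilon\,|\mathcal M(z)U|}.$$

Neither this time nor $\kappa$ depends on $\iota$, which was arbitrary. ∎

**Proof of Theorem 4.1** Trapping is Theorem 3.1(1). For recovery, note that the projection of $W^*$ onto $\mathcal T$ is $Y_0=(w_j^*-\bar w^*)_j$. By Lemma 2.1, $|\mathcal M(z)W^*-Y_0|\le\kappa'|Y_0|/2$ when $z$ is close enough to $p$.

The preceding proof then puts $W(t_*)$ in the closed ball $|W-P-\gamma Y_0|\le\kappa'\gamma|Y_0|$. By Lemma 7.2 and compactness, the expected dynamics carries this ball strictly inside the ball of Lemma 7.1 in bounded time. For large $N$ every trajectory enters that ball too, and then converges to $W^*$. ∎
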